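# On the Shape Hessian and Higher Shape Derivatives at Almost Every Domain for Scalar Dirichlet Problems with Rough Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** A cost functional that is quadratic in the state is considered. The constraint is the Dirichlet problem for a real, uniformly elliptic, possibly non-symmetric scalar operator in divergence form. For Lipschitz coefficients and data, the shape Hessian is shown to exist, as an explicit boundary integral, at almost every domain of a foliation by Lipschitz domains. If the first direction is a prescribed smooth field, bounded coefficients and data with a bounded derivative along that field suffice. More generally, $W^{m,\infty}$ coefficients and data yield shape derivatives of order $m+1$ in all smooth directions at almost every domain. The order is optimal, and exceptional domains do occur. The main step concerns bounded measurable coefficients: at almost every domain, Hadamard's formula extends holomorphically to small complex multiples of a given bounded real perturbation.

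**Keywords** Shape optimization · Shape Hessian · Measurable coefficients · Hadamard formula · Correctors

**Mathematics Subject Classification** 49Q12 · 49Q10 · 35J25 · 42B37

## 1 Introduction

The stability of optimal domains and the design of Newton-type methods rest on second order shape derivatives [1,2]. These are usually obtained by transporting the state equation to a fixed domain and differentiating it there; see [3,4] and, for non-smooth domains, [5–7]. Each differentiation uses one derivative of the coefficients. Ito, Kunisch and Peichl [8] showed that a re-arrangement of the cost replaces differentiability of the state by a Hölder estimate. Kasumba and Kunisch [1] carried this idea to second order. They derived the Hessian for the Poisson equation on a $C^{2,1}$ domain from the fact that a deformation of size $s$ changes the transported state and adjoint by $o(\sqrt s)$ in $H^2$. Their work raises the question of how much smoother than the state the cost can be.

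We show that the gain is one full derivative, at every order and at almost every domain. The setting is a real scalar Dirichlet problem with a quadratic cost, and "almost every" refers to a foliation by Lipschitz domains. Lipschitz coefficients and data give the Hessian (Theorem 5.1), although the state need not lie in $H^2$ and the Hölder estimate of [1] can fail even on balls. Coefficients and data in $W^{m,\infty}$ give derivatives of order $m+1$ (Theorem 5.2).

The $m$-th shape derivative involves the response of the cost to a change of the coefficients that is merely bounded. To differentiate once more, one needs the response of the boundary flux to such a change. On a fixed domain this is in general out of reach, since the flux can become a singular measure [9,10]. The perturbation theories known to us assume a Carleson condition [11], or coefficients that are independent of the transversal variable [12,13]. Theorem 4.1 needs neither assumption. It states that, at almost every domain, the fluxes and the shape gradient depend holomorphically on the size of a given bounded perturbation.

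Several ideas in the proof come from elsewhere. The monotone quantities of Lemma 3.1 are modelled on the subadditive method in homogenization [14,15], and that lemma also uses Tartar's oscillating test functions. A distance function adapted to the operator appears in [13], half-space correctors in [16], and correctors glued on Whitney cubes in [17], where the coefficients are locally periodic. Lemma 3.4 follows the compactness method of [18]. The re-arrangement uses an averaged adjoint [19], and the passage to complex coefficients uses Stein's interpolation argument [20].

Section 2 fixes the setting. Section 3 proves two boundary estimates, a weak one for complex coefficients and a strong one for real coefficients. Section 4 combines them to obtain the shape derivative. The Hessian and higher derivatives follow in Sect. 5.

## 2 Problem Setting, Notations and Definitions

For a bounded open set $\Omega\subset\mathbb R^d$, $d\ge2$, let
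$$J(\Omega)=\int_\Omega\big(j_0+j_1y+\tfrac12j_2y^2\big)\,dx,\tag{1}$$
where
$$Ly:=-\operatorname{div}(A\nabla y)=f\ \text{ in }\Omega,\qquad y\in H^1_0(\Omega).\tag{2}$$
The datum $\mathbf d=(A,f,j_0,j_1,j_2)$ has entries in $L^\infty(\mathbb R^d)$. It may be complex unless stated otherwise, and
$$\operatorname{Re}A\xi\cdot\bar\xi\ge\lambda|\xi|^2,\qquad |A|\le\lambda^{-1}.\tag{3}$$
The dot product is bilinear. The functional of [1] corresponds to $A=I$ and $(j_0,j_1,j_2)=(\frac12y_d^2,-y_d,1)$.

The adjoint state $p\in H^1_0(\Omega)$ solves $L^Tp:=-\operatorname{div}(A^T\nabla p)=j_1+j_2y$. All states are extended by zero. The *flux* $k=-A\nabla y\cdot\mathbf n$ of $y$ is the distribution
$$\langle k,\varphi\rangle=\int_\Omega(f\varphi-A\nabla y\cdot\nabla\varphi)\,dx,$$
which is supported on $\partial\Omega$. The flux $k^*$ of $p$ is defined in the same way.

We write $\langle F\rangle_D$ for the mean of $F$ over $D$, and
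$$\|F\|_D=\langle|F|^2\rangle_D^{1/2},\qquad\mathcal C_r=(-r,r)^d,\qquad x=(x',x_d),\qquad H_t=\{x_d<t\}.$$

### 2.1 Domains

Let $\phi:\mathbb R^d\to\mathbb R$ be Lipschitz and tend to $+\infty$ at infinity. Assume that every point of $\{0\le\phi\le1\}$ has a neighbourhood in which $\partial_e\phi\ge c>0$ a.e., for some unit vector $e$. The sets
$$\Omega_t=\{\phi<t\},\qquad\Gamma_t=\partial\Omega_t,\qquad0\le t\le1,$$
form the foliation. Each $\Omega_t$ has a Lipschitz boundary, with outer normal $\mathbf n$ and surface measure $\sigma$. Bounded functions are evaluated on $\Gamma_t$ through their Lebesgue values, which exist $\sigma$-a.e. for a.e. $t$.

For small $s>0$, let $\mathcal O(t,s)$ consist of the sets $U=(I+\mathbf W)(\Omega_\tau)$ such that
$$\operatorname{Lip}\mathbf W\le\tfrac12,\qquad|\tau-t|\le s,\qquad\Omega_{t-s}\subset U\subset\Omega_{t+s}.$$
They satisfy $|B_r(x)\setminus U|\ge cr^d$ for $x\notin U$ and $r\le1$.

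After a rotation, $x\mapsto(x',\phi(x))$ is locally bi-Lipschitz. It maps $\Omega_t$ to $H_t$ and preserves the form of (2) and (3). We fix finitely many such *charts*, translated and dilated so that their images contain $\mathcal C_{100}$ and the preimages of $\mathcal C_{1/2}$ cover $\{0\le\phi\le1\}$. We also fix a Lipschitz partition of unity $\{\pi\}$ near this set, subordinate to these preimages. In a chart we keep the same symbols, suppress the affine change of $t$, and set $A=I$ outside the image.

### 2.2 Shape Derivative and Shape Hessian

**Definition 2.1** Let $\mathbf V\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ have the flow $\Phi_s$. The Eulerian derivative of a shape functional $F$ is $dF(U)\mathbf V=\frac d{ds}F(\Phi_s(U))|_{s=0}$. Iterating this operation defines $d^mF(U)(\mathbf V_1,\dots,\mathbf V_m)$.

**Definition 2.2** $F$ is *differentiable at $\Omega_t$ with density* $G\in L^1(\Gamma_t)$ if
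$$F\big((I+\mathbf W)(\Omega_t)\big)=F(\Omega_t)+\int_{\Gamma_t}G\,\mathbf W\cdot\mathbf n\,d\sigma+o(\|\mathbf W\|_{W^{1,\infty}}).\tag{4}$$
For $F(U)=dJ(U)\mathbf V$, the integral in (4) is the shape Hessian $d^2J(\Omega_t)(\mathbf V,\mathbf W)$.

## 3 Boundary Estimates via Correctors

We work in one chart. Constants depend only on $d$, $\lambda$ and $\phi$. The side length of a cube $Q$ is $\ell(Q)$.

### 3.1 Preliminary Results

The first lemma says that, on most cubes, an arbitrary operator is close to one with constant coefficients in the sense of homogenization. For a cube $K$, put
$$[F]_K=\sup\big\{|\langle F\cdot\varphi\rangle_K|:\ \varphi\in H^1_0(K),\ \ell(K)\|\nabla\varphi\|_K\le1\big\}.$$

**Lemma 3.1** *For every dyadic cube $Q$ there are a number $\alpha_Q\in[0,C]$ and a constant matrix $A_Q$, with $|A_Q|\le C$ and $\operatorname{Re}A_Q\xi\cdot\bar\xi\ge\lambda|\xi|^2$, such that:*

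1. *$\sum_{Q'\subset Q}\alpha_{Q'}^2|Q'|\le C|Q|$.*
2. *For each unit vector $\xi$ there is $\chi\in H^1(3Q)$ such that $R=A(\xi+\nabla\chi)-A_Q\xi$ is divergence free and*
$$\|\nabla\chi\|_{3Q}\le C,\qquad\ell(Q)^{-1}\|\chi\|_{3Q}+[R]_{3Q}\le C\alpha_Q.$$
3. *Rescale so that $\ell(Q)=1$. Let $D\subset3Q$ be a ball or a cube, $\eta\in C^2_c(D)$ and $v\in H^1(D)$. Then*
$$\Big|\int\eta R\cdot\nabla v\Big|\le C_\eta\alpha_Q\|\nabla v\|_D,\tag{5}$$
$$\Big|\int\eta(A-A_Q)\nabla v\Big|\le C_\eta\alpha_Q\|\nabla v\|_D\quad\text{if }Lv=0\text{ in }D.\tag{6}$$

*The same numbers $\alpha_Q$ serve for $A^T$, and they depend continuously on $A\in L^\infty$. If $A$ and $\xi$ are real, so are $A_Q$ and $\chi$.*

*Proof* For a cube $K$, let $\Pi_K$ be the orthogonal projection of $L^2(K;\mathbb C^d)$ onto $\{\nabla v:Lv=0\text{ in }K\}$. It depends continuously on $A$. Let $F_1,\dots,F_{2d}$ be the fields $e_i$ and $\bar A^Te_i$. Let $\mathsf G(K)$ be the Gram matrix of the $\Pi_KF_i$ for the normalized scalar product.

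Denote by $\operatorname{av}$ the average over the $2^d$ dyadic children $K'$ of $K$. A solution in $K$ is a solution in each $K'$. Hence
$$\mathsf D(K)=\operatorname{av}\mathsf G(K')-\mathsf G(K)$$
is the Gram matrix of the fields that equal $\Pi_{K'}F_i-\Pi_KF_i$ on $K'$. With the Frobenius norm, put
$$\beta(K)^2=\operatorname{tr}\mathsf D(K)+\operatorname{av}|\mathsf G(K')-\mathsf G(K)|^2,\qquad\Psi=\operatorname{tr}\mathsf G+|\mathsf G|^2.$$
Since $\mathsf G$ and $\mathsf D$ are positive semidefinite, $\beta(K)^2\le\operatorname{av}\Psi(K')-\Psi(K)$. Let $\beta_i(K)^2$ be the average of $\beta^2$ over the $i$-th generation of descendants of $K$. As $0\le\Psi\le C$, telescoping gives
$$\sum_{i\ge0}\beta_i(K)^2\le C.\tag{7}$$

Define matrices by $\mathsf M\xi=\langle\Pi_K\xi\rangle_K$ and $\mathsf N\xi=\langle A\Pi_K\xi\rangle_K$. Their entries are entries of $\mathsf G(K)$. The solution $v$ with boundary values $\xi\cdot x$ has $\langle\nabla v\rangle_K=\xi$ and $\|\nabla v\|_K\le\lambda^{-2}|\xi|$. Thus $\|\Pi_K\xi\|_K\ge\lambda^2|\xi|$, that is, $\mathsf M\ge\lambda^4I$. Set
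$$h_K=\Pi_K\mathsf M^{-1}\xi,\qquad\tilde A_K=\mathsf N\mathsf M^{-1},\qquad T_K=(h_K-\xi,\ Ah_K-\tilde A_K\xi).$$
Then $\langle T_K\rangle_K=0$, $\|T_K\|_K\le C$, and $\operatorname{av}\|T_{K'}-T_K\|_{K'}^2\le C\beta(K)^2$.

Let $T^i$ equal $T_{K''}$ on each descendant $K''$ of generation $i$. Both $T^i$ and $T^i-T^{i+1}$ have mean zero on these cubes. Poincaré's inequality for the test function gives
$$[T^i]_K\le C2^{-i},\qquad[T^i-T^{i+1}]_K\le C2^{-i}\beta_i(K).$$
Therefore $[T_K]_K^2\le C\sum_i2^{-i}\beta_i(K)^2$.

Take $K=3Q$. Let $\alpha_Q^2$ be the sum of the series $\sum_i2^{-i}\beta_i(3Q)^2$ formed for $A$ and for $A^T$. Write $h_K-\xi=\nabla\chi$ with $\langle\chi\rangle_K=0$. Nečas' inequality $\|\chi\|_K\le C\ell(K)[\nabla\chi]_K$ gives assertion 2 with $\tilde A_K$ in place of $A_Q$.

The triple of a dyadic cube is a child of the triple of a dyadic cube twice as large. So the cubes $3Q'$, $Q'\subset Q$, descend from at most $3^d$ cubes of the size of $3Q$. Assertion 1 now follows from (7).

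Estimate (5) follows from $\int\eta R\cdot\nabla v=-\int(v-\langle v\rangle_D)R\cdot\nabla\eta$. Let $\chi'$, $R'$, $\tilde A'$ be the objects constructed for $A^T$. Then
$$A\nabla v\cdot\xi-\nabla v\cdot\tilde A'\xi=R'\cdot\nabla v-A\nabla v\cdot\nabla\chi'.$$
If $Lv=0$, then $\int\eta A\nabla v\cdot\nabla\chi'=-\int\chi'A\nabla v\cdot\nabla\eta$. This proves (6) with the matrix $(\tilde A')^T$. The choice $v=\xi\cdot x+\chi$ shows that this matrix is within $C\alpha_Q$ of $\tilde A_K$.

Finally, fix $\eta\ge0$ with integral one. Integration by parts gives
$$\tilde A_K\xi\cdot\bar\xi=\int\eta Ah_K\cdot\bar h_K+O(\alpha_Q),\qquad\int\eta h_K=\xi+O(\alpha_Q).$$
Hence $A_Q=\tilde A_K+C\alpha_QI$ has all the stated properties. □

Suppose that $Q,Q'$ have comparable sizes and that $2Q$ meets $2Q'$. Applying (6) for $Q$ to the solutions $\xi\cdot x+\chi$ of $Q'$ gives
$$|A_Q-A_{Q'}|\le C(\alpha_Q+\alpha_{Q'}).\tag{8}$$
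From now on we replace $\alpha_Q^2$ by the sum of $\alpha_{Q'}^2$ over all dyadic $Q'$ with $\frac14\le\ell(Q')/\ell(Q)\le4$ and $3Q'\cap3Q\ne\emptyset$. Lemma 3.1 remains valid.

Let $\delta=t-x_d$. Let $\mathcal W_t$ be the family of maximal dyadic cubes on which $\delta\ge\Lambda\ell(Q)$, where $\Lambda$ is a large constant. We next construct an approximate solution in $H_t$ with flux one.

**Lemma 3.2** *There are $w\in H^1_{\rm loc}(\mathbb R^d)$ and a field $E$, both zero outside $H_t$, such that*
$$\|\nabla w\|_Q\le C,\qquad\|E\|_Q\le C\alpha_Q\qquad(Q\in\mathcal W_t),$$
*and $g=A\nabla w-E$ satisfies*
$$\int g\cdot\nabla\varphi\,dx=-\int\varphi(x',t)\,dx'\qquad(\varphi\in C_c^\infty(\mathbb R^d)).\tag{9}$$
*If $A$ is real, then $w$ and $E$ are real and $C^{-1}\delta\le w\le C\delta$ in $H_t$.*

*Proof* Let $e=-e_d$, and let $\chi_Q,R_Q$ be given by Lemma 3.1 for $\xi=e$. Take a Whitney partition of unity $\eta_Q\in C_c^\infty(2Q)$, $Q\in\mathcal W_t$. Put
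$$\mathbf q=\sum\eta_QA_Qe,\qquad a=\frac1{\mathbf q\cdot e},\qquad a_Q=\frac1{A_Qe\cdot e},\qquad w=a\Big(\delta+\sum\eta_Q\chi_Q\Big).$$
By (8), $\delta|\nabla\mathbf q|\le C\alpha_Q$ on $Q$. Hence $\ell(Q)^{-1}\|w\|_Q+\|\nabla w\|_Q\le C$, and the extension of $w$ by zero lies in $H^1_{\rm loc}$.

Write $F\equiv F'$ if $\|F-F'\|_Q\le C\alpha_Q$ for all $Q\in\mathcal W_t$. Lemma 3.1 and (8) give
$$A\nabla w\equiv a\mathbf q+\sum a_Q\eta_QR_Q.$$
Let $g_Q$ be the component of $\eta_QR_Q$ orthogonal to $\nabla H^1(3Q)$. Its extension by zero is divergence free in $\mathbb R^d$, and $\sum a_Q\eta_QR_Q\equiv\sum a_Qg_Q$ by (5).

Next, $a\mathbf q=e+b$ with $b\cdot e=0$. The field
$$(g_0)_i=\sum_l\partial_l\big(\delta_+(b_ie_l-e_ib_l)\big),$$
where the subscripts denote components, is divergence free in $\mathbb R^d$. It equals $b+O(\delta|\nabla b|)$ in $H_t$. So $g=e1_{H_t}+g_0+\sum a_Qg_Q$ satisfies (9) and $g\equiv A\nabla w$.

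For real $A$, local boundedness of solutions gives $|\chi_Q|\le C\ell(Q)$ on $2Q$, with $C$ independent of $\Lambda$. We fix $\Lambda$ so large that $|\sum\eta_Q\chi_Q|\le\delta/2$. □

For $x\in\partial H_t$ and dyadic $r\le1$, put
$$\varepsilon(x,r)=\|E\|_{B_r(x)}+\alpha_Q,$$
where $Q$ is the dyadic cube of side $r$ containing $x$.

**Lemma 3.3** *There is a function $S\ge0$, independent of $t$, with $\int_{\mathcal C_1}e^{cS}\le C$ and the following property. If $x,x_i\in\partial H_t$, the $r_i\le1$ are distinct dyadic numbers, and $|x-x_i|\le r_i$, then $\sum_i\varepsilon(x_i,r_i)^2\le CS(x)$.*

*Proof* For a dyadic cube $K$ and $l\ge0$, let $c^l_K=2^{-l(d-1)}\sum\alpha_Q^2$. The sum is over the dyadic cubes of side $\ell(K)$ within horizontal distance $C2^l\ell(K)$ and vertical distance $C\ell(K)$ of $K$. Then $c_K^l\le C$, and
$$\sum_{K'\subset K}c^l_{K'}|K'|\le C(1+l)|K|.\tag{10}$$
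Indeed, each of the first $l$ generations contributes at most $C|K|$. In the later generations, every $Q$ lies in a fixed multiple of $K$ and is counted with total weight at most $C$, so Lemma 3.1 applies.

Let $S_l=\sum_{\ell(K)\le1}c_K^l1_K$. Expanding the $n$-th power and applying (10) repeatedly gives $\int_KS_l^n\le n!\,C^n(1+l)^n$ on dyadic unit cubes. Hence $S=\sum_l2^{-l}S_l$ satisfies $\|S\|_{L^n(\mathcal C_1)}\le Cn$, which gives the exponential bound.

The Whitney cubes of side $2^{-l}r_i$ contribute at most $C2^{-l}c_K^l$ to $\|E\|^2_{B_{r_i}(x_i)}$, where $K\ni x$ has that side length. The term $\alpha_Q^2$ is covered by $l=0$. Summing over $i$ and $l$ finishes the proof. □

### 3.2 Complex Coefficients

Let $|t|<1$ and $U\in\mathcal O(t,s)$. Let $u\in H^1_0(U)$ solve $Lu=f\in L^2(U)$, with flux $k$. Throughout, $\eta_s$ denotes the cut-off
$$\eta_s=\min\{1,(\delta/s-1)_+\}.\tag{11}$$

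Let $\theta\le\frac1{16}$ be a dyadic number, to be fixed below. Let $\xi_0,\xi_1,\dots$ be independent random vectors in $\mathbb R^{d-1}$ with a common smooth density supported in $\{|\xi|\le\frac1{16}\}$. The density $\zeta$ of $\sum\theta^i\xi_i$ is supported in $\{|\xi|\le\frac18\}$, and its derivatives are bounded independently of $\theta$.

Fix $\tilde\zeta\in C_c^\infty(-\frac18,\frac18)$ equal to one on $[-\frac1{16},\frac1{16}]$. For $x\in\partial H_t$ and $r\ge100ds$, define
$$\varphi_{x,r}(\xi)=r^{1-d}\zeta\Big(\frac{\xi'-x'}r\Big)\tilde\zeta\Big(\frac{\xi_d-t}r\Big),$$
$$\kappa(x,r)=\langle k,\varphi_{x,r}\rangle,\qquad X(x,r)=\|\nabla(u-\kappa(x,r)w)\|_{B_r(x)}.$$
Thus $\kappa$ is a mollified flux and $X$ is an excess. By (9), for every $c\in\mathbb C$,
$$|\kappa(x,r)-c|+X(x,r)\le C\big(\|\nabla(u-cw)\|_{B_r(x)}+|c|\,\|E\|_{B_r(x)}+r\|f\|_{B_r(x)}\big),\tag{12}$$
with $C$ independent of $\theta$.

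**Lemma 3.4** *There are $\theta,\gamma>0$ with the following property. Let $x,\tilde x\in\partial H_t\cap\mathcal C_4$, let $r\le1$ be dyadic, and assume $|\tilde x-x|\le r/16$ and $\theta r\ge100ds$. Write $X=X(x,r)$, $\kappa=\kappa(x,r)$ and*
$$\mathcal E=\big(\varepsilon(x,r)+(s/r)^\gamma\big)(X+|\kappa|)+r\|f\|_{B_r(x)}.$$
*Then*
$$X(\tilde x,\theta r)\le\tfrac12X+C\mathcal E,\qquad|\kappa(\tilde x,\theta r)-\kappa|\le C(X+\mathcal E).$$

*Proof* Rescale to $x=0$, $r=1$, and write $\varepsilon=\varepsilon(0,1)$. The second estimate is (12) with $c=\kappa$. The same choice gives the first estimate if $\varepsilon\ge\varepsilon_0$, for any fixed $\varepsilon_0>0$. So we may assume that $\varepsilon$ is small.

Meyers' estimate bounds $\nabla u$ in $L^{q}(B_{3/4})$, for some $q>2$, by $C(\|\nabla u\|_{B_1}+\|f\|_{B_1})$. It holds up to $\partial U$ by Caccioppoli's inequality, the density of the complement and Gehring's lemma [21, Chap. V]. Hence, for a suitable $\gamma$, the $L^2$ norm of $\nabla u$ on $B_{3/4}\cap\{|\delta|<2s\}$ is at most $C\mathcal E$. Poincaré's inequality in $x_d$ then gives $\|\nabla((1-\eta_s)u)\|_{B_{1/2}}\le C\mathcal E$.

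Let $D=B_{1/2}\cap H_0$. For $\varphi\in H^1_0(D)$ we have
$$\int A\nabla(u-\kappa w)\cdot\nabla\varphi=\int f\eta_s\varphi+\int A\nabla u\cdot\nabla((1-\eta_s)\varphi)-\kappa\int E\cdot\nabla\varphi.$$
The right side is at most $C\mathcal E\|\nabla\varphi\|_D$ in modulus. Let $v$ solve $Lv=0$ in $D$ with boundary values $\eta_su-\kappa w$, and extend it by zero to $B_{1/2}$. The energy estimate gives
$$\|\nabla(u-\kappa w-v)\|_{B_{1/2}}\le C\mathcal E.\tag{13}$$

We claim that, if $\varepsilon\le\varepsilon_0(\theta)$, every solution $v$ in $D$ that vanishes on the flat boundary admits a number $c$ with
$$|c|\le C\|\nabla v\|_D,\qquad\|\nabla(v-cw)\|_{B_\theta(\tilde x)}\le C\theta\|\nabla v\|_D,\tag{14}$$
where $C$ is independent of $\theta$.

Otherwise there is a sequence of counterexamples with $\varepsilon\to0$ and $\|\nabla v\|_D=1$. Along a subsequence, $\tilde x$ converges, $A_Q\to A_\infty$, and $(v,w)\to(v_\infty,w_\infty)$ weakly in $H^1(D)$ and strongly in $L^2(D)$. By (6), $A\nabla v\rightharpoonup A_\infty\nabla v_\infty$. The same holds for $w$, which is within $C\varepsilon$ of an exact solution in $H^1(D)$.

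Both limits solve an elliptic equation with constant coefficients and vanish on the flat boundary. So they are bounded in $C^2(\overline{B_{1/4}\cap H_0})$. By (9), $\partial_dw_\infty=-1/(A_\infty)_{dd}$ on the flat boundary. Hence a bounded $c$ makes $v_\infty-cw_\infty$ vanish to second order at the limit of the points $\tilde x$. Caccioppoli's inequality on $B_{2\theta}(\tilde x)$ gives $\limsup\|\nabla(v-cw)\|_{B_\theta(\tilde x)}\le C\theta$. This proves (14).

Apply (12) at $(\tilde x,\theta)$ with the number $\kappa+c$. By (13) and (14), $X(\tilde x,\theta)\le C\theta X+C_\theta\mathcal E$. We fix $\theta$ with $C\theta\le\frac12$. □

**Proposition 3.1** *There is a weight $Z\ge1$, depending only on $A$, with $\int_{\mathcal C_1}Z^{c_0}\le C$ for some $c_0>0$, such that*
$$\int_{(-1,1)^{d-1}}\frac{\|\nabla u\|^2_{B_{3ds}(x',t)}}{Z(x',t)}\,dx'\le C\|f\|^2_{L^2(U)}\tag{15}$$
*for all $|t|<1$, all $U\in\mathcal O(t,s)$, and all $u\in H^1_0(U)$ with $Lu=f$ or $L^Tu=f$.*

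*Proof* Let $x_0$ be uniformly distributed on $(-2,2)^{d-1}\times\{t\}$ and independent of the $\xi_i$. Put $r_i=\theta^i$ and $x_{i+1}=x_i+r_i(\xi_i,0)$. Let $n$ be the last index with $r_n\ge100ds$. Write $\kappa_i,X_i,\varepsilon_i$ for the values at $(x_i,r_i)$.

The factor $\tilde\zeta$ in $\varphi_{x,r}$ equals one near the support of $k$. By the definition of $\zeta$, the sequence $(\kappa_i)_{i\le n}$ is therefore a martingale. Its increments are orthogonal to the past. So Lemma 3.4 shows that $Y_i=|\kappa_i|^2+C_1X_i^2$, with $C_1$ large, satisfies
$$\mathbb E[Y_{i+1}\mid x_0,\dots,x_i]\le(1+b_i)Y_i+Cr_i^2\|f\|^2_{B_{r_i}(x_i)},\qquad b_i=C\big(\varepsilon_i^2+(s/r_i)^{2\gamma}\big).$$
The density of $x_i'$ is at most $4^{1-d}$, with equality on $(-1,1)^{d-1}$. Hence the source term has expectation at most $Cr_i\|f\|_{L^2}^2$. Also $\mathbb EY_0\le C\|f\|_{L^2}^2$. It follows that
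$$\mathbb E\Big[Y_n\prod_{i<n}(1+b_i)^{-1}\Big]\le C\|f\|_{L^2}^2.$$
Lemma 3.3 gives $\sum_{i<n}b_i\le C+C_2S(x_n)$, and $\|\nabla u\|^2_{B_{3ds}(x_n)}\le CY_n$. This proves (15) with $Z=e^{C_2S}$. The function $S$ is the same for $A^T$. □

### 3.3 Real Coefficients

Let $A$ be real. We use the maximum principle, the Harnack and weak Harnack inequalities, and the interior and boundary Hölder estimates [22, Chap. 8].

We also use the Carleson estimate and the boundary Harnack principle; see [23] and, for non-symmetric $A$, [24, Sect. 1]. Let $h_1,h_2$ be positive solutions in a box $D$ that vanish on its top face, and let $x_*\in D$. Then
$$h_1\le Ch_1(x_*),\qquad h_1/h_2\le Ch_1(x_*)/h_2(x_*)\tag{16}$$
on any subset at positive distance from the other faces. The constant depends only on $\lambda$ and the geometry.

Fix $B=B_{1/2}(-3e_d)$ and a smooth probability density $\zeta_0$ supported in $(-2,2)^{d-1}$.

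**Lemma 3.5** *There is $\Theta\ge0$ with $\int_1^2\Theta\le C$ and the following property. Let $1\le t\le2$, and let $u>0$ satisfy $Lu\ge0$ in $\mathcal C_8\cap H_t$. Assume that $u$ is $C^1$ up to the top face, where $u=0$ and $\partial_du<0$. Then*
$$\int\zeta_0(x')\log|\partial_du(x',t)|\,dx'\ge\log\inf_Bu-C-C\Theta(t).$$

*Proof* Let $\Theta(t)=\sum\alpha_Q^2\ell(Q)^{d-1}$, summed over the $Q\in\mathcal W_t$ that meet $\mathcal C_4$. A cube belongs to $\mathcal W_t$ only for $t$ in an interval of length $C\ell(Q)$. So $\int_1^2\Theta\le C$ by Lemma 3.1. Moreover, $\int_{\mathcal C_4\cap H_t}|E|^2/w\le C\Theta(t)$.

Normalize $\langle\log u\rangle_B=0$ and put $\psi=\log(u/w)$. The logarithmic Caccioppoli inequality, and Poincaré's inequality along chains of balls, give
$$\|w\nabla\log u\|_Q\le C,\qquad\|\psi\|_Q\le C(1+|\log\ell(Q)|)\tag{17}$$
on these cubes.

Choose $0\le\zeta_1\in C_c^\infty(\mathcal C_4)$ with $\zeta_1(x)=\zeta_0(x')$ for $|x_d|\le2$. Let $\eta=\zeta_1\eta_s$, with $\eta_s$ from (11). Testing $Lu\ge0$ with $\eta w/u$ gives
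$$\int\eta\big(wA\nabla\psi\cdot\nabla\psi+(g+E)\cdot\nabla\psi\big)\le\int wA\nabla\log u\cdot\nabla\eta\le C.$$
By Young's inequality and $\operatorname{div}g=0$ in $H_t$,
$$-\int\psi\,g\cdot\nabla\eta\le C+C\Theta(t).$$
The part containing $\nabla\zeta_1$ is bounded, by (17). The measures $g\cdot\nabla\eta_s\,dx$ have locally bounded variation, uniformly in $s$. By (9), they converge weakly to $dx'$ on $\partial H_t$ as $s\to0$. Finally, $\psi$ differs by at most $C$ from $\log(u/\delta)$, which is continuous up to the top face. Letting $s\to0$ proves the lemma. □

Let $u_\tau,u^*_\tau\in H^1_0(\Omega_\tau)$ solve $Lu_\tau=1$ and $L^Tu_\tau^*=1$ in the original coordinates. They increase with $\tau$. In the chart, put
$$M(x,r)=1+\frac1r\sup_{x+\mathcal C_{4r}}u_{x_d+r},\qquad N(x)=\sup_{0<r\le1}M(x,r)M^*(x,r),$$
where $M^*$ is formed with $u^*$.

**Proposition 3.2** *There is $q_0>1$ such that $\|N\|_{L^{q_0}(\mathcal C_1)}\le C$.*

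*Proof* Suppose first that $A$ is smooth in the chart. Put
$$\nu(x',t)=|\partial_du_t(x',t)|,\qquad\nu^*(x',t)=|\partial_du_t^*(x',t)|,\qquad\mu=(1+\nu)(1+\nu^*).$$
We claim that, for $x\in\mathcal C_{10}$ and $r\le1$,
$$\langle\mu\rangle_{x+\mathcal C_r}\le CM(x,r)M^*(x,r)\le C\langle\mu^{1/2}\rangle^2_{x+\mathcal C_{2r}}.\tag{18}$$
We use only monotonicity in $\tau$, positivity, the boundary condition and $0\le Lu_\tau\le C$. These properties survive the rescaling $u\mapsto r^{-1}u(x+r\,\cdot)$. So let $x=0$ and $r=1$.

For the first inequality, modify $A$ outside $\mathcal C_4$ so that it is smooth and $16$-periodic in $x'$. For $|t|\le1$, let $v_t,v_t^*$ be the periodic solutions of $Lv_t=1$ and $L^Tv_t^*=1$ in $\{-5<x_d<t\}$ with zero boundary values. The classical Hadamard formula, over one period, reads
$$\frac d{dt}\int v_t\,dx=\int_{\{x_d=t\}}A_{dd}|\partial_dv_t||\partial_dv_t^*|\,dx'.$$
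Both $\int v_t$ and the total fluxes are bounded. Hence
$$\int_{-1}^1\int_{\{x_d=t\}}(1+|\partial_dv_t|)(1+|\partial_dv_t^*|)\,dx'dt\le C.\tag{19}$$

In $D=\mathcal C_4\cap H_t$, write $u_t=h_0+h_1$ with $h_0\in H^1_0(D)$ and $Lh_1=0$. Then $0\le h_0\le Cv_t$ and $0\le h_1\le M$. Let $h_2\in H^1_0(D)$ solve $Lh_2=1_B$, so that $h_2\le v_t$. The energy identity gives $\int_Bh_2\ge c$, and the weak Harnack inequality gives $h_2(-\frac32e_d)\ge c$. By (16) in $D\cap\{x_d>-2\}$, we obtain $h_1\le CMv_t$ in $\mathcal C_1\cap H_t$. Thus $\nu\le CM|\partial_dv_t|$. Together with the adjoint estimate and (19), this proves the first inequality.

For the second inequality, the same splitting in $\mathcal C_8\cap H_1$ and (16) give $M\le C(1+\inf_Bu_1)$. By Hopf's lemma, Lemma 3.5 applies to $u_t\ge u_1$ for $1<t<2$. Integrating in $t$ yields
$$M\le C\exp\int_1^2\!\!\int\zeta_0\log(1+\nu)\,dx'dt.$$
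Multiplying by the adjoint estimate and using Jensen's inequality proves (18).

By Gehring's lemma [21, Chap. V], the reverse Hölder inequality (18) implies
$$\|\mu\|_{L^{q_0}(\mathcal C_4)}\le C\|\mu\|_{L^1(\mathcal C_8)}\le C$$
for some $q_0>1$. On $\mathcal C_1$, (18) also bounds $N$ by a multiple of the maximal function of $\mu1_{\mathcal C_4}$. This settles the smooth case.

In general, mollify $A$. Solve the mollified equations in $\mathcal C_{50}\cap H_\tau$, with the right sides and boundary values of $u_\tau$ and $u_\tau^*$. The solutions have the properties used above. For each $\tau$ they converge to $u_\tau,u_\tau^*$ in $H^1$, and locally uniformly by the Hölder estimates. Fatou's lemma completes the proof. □

## 4 Shape Derivative via Re-arrangement and Interpolation

Constants denoted by $C$ may now also depend on $\|\mathbf d\|_\infty$.

### 4.1 Preliminary Results

Let $\Omega=\Omega_t$ and $U\in\mathcal O(t,s)$, with states $y$ and $y_U$. Put $h=j_1+\frac12j_2(y+y_U)$, and let $P\in H^1_0(\Omega)$ solve $L^TP=h$. In each chart define
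$$F(x')=\frac1s\int_{(0,1)^{d-1}\times(-2,-1)}\Big[\pi\,(PA\nabla y_U-y_UA^T\nabla P)\cdot e_d\Big]\big((x',t)+s\xi\big)\,d\xi.$$

**Lemma 4.1** *We have*
$$J(U)-J(\Omega)=\int j_0(1_U-1_\Omega)\,dx+\sum_{\rm charts}s\int F\,dx'+\mathcal R,\tag{20}$$
*where $|\mathcal R|\le Cs$ and $\int|F|/Z(\cdot,t)\,dx'\le C$. For real data, $\mathcal R=o(s)$ and $|F|\le CN(\cdot,t)$.*

*Proof* The left side of (20), minus the first term on the right, equals
$$\int h(y_U-y)=\int(hy_U-fP).$$
Define $\eta_s$ globally by (11) with $\delta=t-\phi$. Test the equation of $P$ with $\eta_sy_U$ and that of $y_U$ with $\eta_sP$. This gives
$$\int\eta_s(hy_U-fP)=\int(y_UA^T\nabla P-PA\nabla y_U)\cdot\nabla\eta_s.$$
By Fubini's theorem, (20) holds with $\mathcal R=\int(1-\eta_s)(hy_U-fP)$.

Poincaré's inequality across the strip $\{|\delta|<2s\}$ gives $|\mathcal R|\le Cs$ and
$$|F(x')|\le C\|\nabla y_U\|_{B_{3ds}(x',t)}\|\nabla P\|_{B_{3ds}(x',t)}.$$
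Since $h$ is bounded in $L^2(\Omega)$, the weighted bound follows from (15).

For real data, $|y_U|\le\|f\|_\infty u_{t+s}$ and $|P|\le\|h\|_\infty u_t^*$. With $x=(x',t)$ and $s\le r\le1$, Caccioppoli's inequality gives
$$\|\nabla y_U\|_{B_r(x)}\le C\|f\|_\infty M(x,r),\qquad\|\nabla P\|_{B_r(x)}\le C\|h\|_\infty M^*(x,r).\tag{21}$$
Hence $|F|\le CN$. By the boundary Hölder estimate, $y_U$ and $P$ tend to zero uniformly on the strip. So $\mathcal R=o(s)$. □

**Lemma 4.2** *For real data and a.e. $t$, the functional $J$ is differentiable at $\Omega_t$ with density*
$$G=\frac{k\,k^*}{A\mathbf n\cdot\mathbf n}+j_0.\tag{22}$$

*Proof* By (21), the mollified fluxes of $y$, $p$ and $u_t$ are bounded by $CN$, and so is the product of the first two. By Proposition 3.2, these fluxes and $kk^*$ are functions in $L^{q_0}(\Gamma_t)$ for a.e. $t$. Integrating the flux of $u_t$ over $t$ gives a function $k^1\in L^{q_0}(\mathcal C_1)$.

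For a.e. $t$, almost every point $x=(x',t)$ of a chart has the following properties:

- $N(x)<\infty$, and $x$ is a Lebesgue point of $A$, $j_0$ and $k^1$;
- $x'$ is a Lebesgue point of $k$ and $k^*$;
- the preimage of $x$ is a point of differentiability of $\phi$ and a Lebesgue point of $\nabla\phi$.

Fix such a $t$, with $N(\cdot,t)\in L^{q_0}$. Let $\mathbf W_i\to0$ in $W^{1,\infty}$, and put
$$s_i=\operatorname{Lip}(\phi)\|\mathbf W_i\|_{W^{1,\infty}},\qquad U_i=(I+\mathbf W_i)(\Omega).$$
Then $U_i\in\mathcal O(t,s_i)$. Passing to a subsequence, we may assume that $\mathbf W_i/s_i\to\mathbf W$ locally uniformly. It suffices to prove
$$s_i^{-1}\big(J(U_i)-J(\Omega)\big)\to\int_{\Gamma_t}G\,\mathbf W\cdot\mathbf n\,d\sigma.\tag{23}$$

Fix $x$ as above and write $a=A_{dd}(x)$. The sets $(U_i-x)/s_i$ converge locally to $\{\xi_d<\vartheta\}$, where $\vartheta=\nabla\phi\cdot\mathbf W$ at the preimage of $x$.

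Consider the blow-ups $s_i^{-1}y_{U_i}(x+s_i\xi)$. Since $N(x)<\infty$, they grow at most linearly, uniformly in $i$. A subsequence converges locally uniformly and weakly in $H^1_{\rm loc}$. The limit solves the equation with the constant matrix $A(x)$ in the half-space and vanishes outside it. By Liouville's theorem it equals $c(\vartheta-\xi_d)_+$ for some $c$. The rescaled fluxes converge to $ac\,d\xi'$ on $\{\xi_d=\vartheta\}$.

The same argument applies to $y$ and $p$. As $x'$ is a Lebesgue point of their fluxes, their limits are
$$a^{-1}k(x')(-\xi_d)_+\qquad\text{and}\qquad a^{-1}k^*(x')(-\xi_d)_+.$$

To identify $c$, apply the argument to $u_{t+\tau s_i}$ for all rational $\tau$, along a diagonal subsequence. The limits are $c(\tau)(\tau-\xi_d)_+$ with $c(\tau)$ nondecreasing. By monotonicity, the convergence extends to all but countably many real $\tau$. Integrating the rescaled fluxes in $\tau$ gives the functions $k^1(x+s_i\xi)$, which converge in $L^1_{\rm loc}$ to a constant. Therefore $c(\tau)$ is constant. In particular, the blow-up limit of $u_{t+s_i}-u_{t-s_i}$ is bounded.

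The Green operator increases with the domain, so
$$|y_{U_i}-y|\le\|f\|_\infty(u_{t+s_i}-u_{t-s_i}).\tag{24}$$
The limits for $y_{U_i}$ and $y$ thus differ by a bounded function. This forces $c=k(x')/a$, independently of the subsequence.

The right side of (24) tends to zero uniformly. By (21), replacing $P$ by $p$ therefore changes $F$ by at most $o(1)N$. Inserting the blow-up limits into the definition of $F$ gives
$$F(x')\to\pi\,kk^*\vartheta/a.$$
The bound $|F|\le CN(\cdot,t)$ allows us to integrate in $x'$. The first term of (20), divided by $s_i$ and localized in the same way, has a bounded integrand with limit $\pi j_0\vartheta$.

It remains to return to the original coordinates. The coefficient $a$ equals $A\nabla\phi\cdot\nabla\phi/\partial_d\phi$, and $d\sigma=|\nabla\phi|\,dx'/\partial_d\phi$. Fluxes and $j_0\,dx$ are invariant as measures. Summing over the charts gives (23). □

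Now let $\mathbf d$ be real. Let $\mathbf b$ be a real quintuple of the same type with $\|\mathbf b\|_\infty\le\lambda/4$, and put
$$\mathbf d_z=\mathbf d+z\mathbf b.$$
These data are uniformly elliptic for $|z|\le2$. A subscript $z$ marks the associated objects. The states and $J_z(U)$ are holomorphic in $z$. The functions $Z_z(x)$ and, for real $z$, $N_z(x)$ are jointly measurable by construction.

**Lemma 4.3** *There are $\rho>0$, $q>1$ and a function $\mathcal N$ with $\|\mathcal N\|_{L^q(-1,1)}\le C$, with the following property. Let $F(z,x')$ be continuous, and holomorphic in $|z|<2$. Suppose that, for some $t$ and for $x'$ ranging over $(-1,1)^{d-1}$,*
$$|F(z,\cdot)|\le N_z(\cdot,t)\quad(-1\le z\le1),\qquad\int\frac{|F(z,x')|}{Z_z(x',t)}\,dx'\le1\quad(|z|=1).$$
*Then $\|F(z,\cdot)\|_{L^q}\le\mathcal N(t)$ for $|z|\le\rho$.*

*Proof* Let $z_0$ be non-real with $|z_0|\le2\rho$. Let $\omega$ be the harmonic measure at $z_0$ of the upper or lower unit half-disc containing $z_0$. The circular arc has measure $\vartheta\le C\rho$. Put
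$$Y(z_0,x)=\exp\Big(\int_{[-1,1]}\log N_z(x)\,d\omega(z)+\int_{\rm arc}\log Z_z(x)\,d\omega(z)\Big).$$
Fix $1<q<q_1<q_0$, and choose $\rho$ so small that
$$\frac1{q_0}+\frac\vartheta{c_0}\le\frac1{q_1},\qquad\frac1{q_1}+\vartheta\le\frac1q.$$
The inequalities of Jensen and Hölder, with Propositions 3.1 and 3.2, give $\|Y(z_0,\cdot)\|_{L^{q_1}(\mathcal C_1)}\le C$.

Since $\log|F(\cdot,x')|$ is subharmonic,
$$|F(z_0,x')|\le Y(z_0,x',t)\Big(\frac1\vartheta\int_{\rm arc}\frac{|F(z,x')|}{Z_z(x',t)}\,d\omega(z)\Big)^\vartheta.$$
Hölder's inequality gives $\|F(z_0,\cdot)\|_{L^q}\le C\|Y(z_0,\cdot,t)\|_{L^{q_1}}$. By the mean value property, the assertion holds with the area integral
$$\mathcal N(t)=C\int_{|z_0|<2\rho}\|Y(z_0,\cdot,t)\|_{L^{q_1}}.\qquad\square$$

### 4.2 Shape Derivative

**Theorem 4.1** *Let $\mathbf d,\mathbf b$ be real, bounded and measurable, with (3) and $\|\mathbf b\|_\infty\le\lambda/4$. There are $\rho>0$ and $q>1$, depending only on $d,\lambda,\phi$, and a function $\mathcal N$ with $\|\mathcal N\|_{L^q(0,1)}\le C$, such that for a.e. $t$:*

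1. *The maps $z\mapsto k_z$, $z\mapsto k_z^*$ and*
$$z\mapsto G_z=\frac{k_zk_z^*}{A_z\mathbf n\cdot\mathbf n}+j_{0,z}$$
*are holomorphic from $\{|z|<\rho\}$ to $L^q(\Gamma_t)$, with norms at most $\mathcal N(t)$.*
2. *$|J_z(U)-J_z(\Omega_t)|\le s\mathcal N(t)$ for $|z|<\rho$, small $s$ and $U\in\mathcal O(t,s)$.*
3. *$J_z$ is differentiable at $\Omega_t$ with density $G_z$. The remainder in (4) is locally uniform in $|z|<\rho$.*

*Proof* We add the majorants from the finitely many charts, and enlarge the sum by constants when needed. Assertion 2 follows from Lemmas 4.1 and 4.3.

Let $\kappa_z,\kappa_z^*$ be the mollified fluxes of $y_z,p_z$ at a small scale $r$. By (12) with $c=0$, (15) and (21), Lemma 4.3 applies to fixed multiples of $\kappa_z$, $\kappa_z^*$ and $\kappa_z\kappa_z^*$. Let $r\to0$. Weak compactness bounds $k_z$ and $k_z^*$ in $L^q$, and Fatou's lemma bounds their product.

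The fluxes are holomorphic as distributions and bounded in $L^q$, so they are holomorphic in $L^q$. Their power series then converge on the whole disc at almost every boundary point. Thus $G_z$ is pointwise holomorphic and bounded in $L^q$. The theorems of Fubini and Morera give assertion 1.

For $t$ outside one null set, Lemma 4.2 holds for all rational $z\in(-\rho,\rho)$. Consider the remainder in (4) for $J_z$, divided by $\|\mathbf W\|_{W^{1,\infty}}$. By assertions 1 and 2, it is holomorphic in $z$ and bounded by $C\mathcal N(t)$. It tends to zero at every rational $z$ as $\mathbf W\to0$. Vitali's theorem gives assertion 3. □

## 5 Shape Hessian via Variation of the Data

### 5.1 Preliminary Results

We display the dependence on the datum by writing $J(U;\mathbf d)$. Let $D^nJ(U;\mathbf d)$ be the $n$-th derivative with respect to $\mathbf d\in L^\infty$. For a smooth field $\mathbf V$, define $\mathcal L_{\mathbf V}\mathbf d=(A_{\mathbf V},f_{\mathbf V},j_{0,\mathbf V},j_{1,\mathbf V},j_{2,\mathbf V})$ by
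$$A_{\mathbf V}=(\mathbf V\cdot\nabla)A+(\operatorname{div}\mathbf V)A-D\mathbf V\,A-A\,D\mathbf V^T,$$
$$f_{\mathbf V}=\operatorname{div}(f\mathbf V),\qquad j_{i,\mathbf V}=\operatorname{div}(j_i\mathbf V).$$

**Lemma 5.1** *Let $U$ be bounded and open. If $(\mathbf V\cdot\nabla)\mathbf d\in L^\infty$, then*
$$dJ(U)\mathbf V=DJ(U;\mathbf d)\,\mathcal L_{\mathbf V}\mathbf d.\tag{25}$$
*If $\mathbf d\in W^{m,\infty}$, then $d^mJ(U)(\mathbf V_1,\dots,\mathbf V_m)$ exists. It is a finite sum, of a form independent of $U$, of terms $D^nJ(U;\mathbf d)(\mathbf b_1,\dots,\mathbf b_n)$. The $\mathbf b_i$ arise from $\mathbf d$ by applying the operators $\mathcal L_{\mathbf V_1},\dots,\mathcal L_{\mathbf V_m}$, each of which occurs once in each term.*

*Proof* For a diffeomorphism $T$, let $T^*\mathbf d$ have the matrix $\det DT\;DT^{-1}(A\circ T)DT^{-T}$. Its scalar entries are those of $\mathbf d\circ T$ multiplied by $\det DT$. A change of variables gives $J(T(U);\mathbf d)=J(U;T^*\mathbf d)$. As $T^*$ is linear,
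$$D^nJ(T(U);\mathbf d)(\mathbf b_1,\dots,\mathbf b_n)=D^nJ(U;T^*\mathbf d)(T^*\mathbf b_1,\dots,T^*\mathbf b_n).\tag{26}$$
If $\mathbf b$ and $\mathcal L_{\mathbf V}\mathbf b$ are bounded, then
$$\Phi_s^*\mathbf b-\mathbf b=\int_0^s\Phi_\tau^*\mathcal L_{\mathbf V}\mathbf b\,d\tau$$
in distributions. This difference is $O(s)$ in $L^\infty$, and its quotient by $s$ converges weakly-$*$ to $\mathcal L_{\mathbf V}\mathbf b$.

The derivative $DJ(U;\mathbf d)$ is represented by $1_U(-\nabla p\otimes\nabla y,\ p,\ 1,\ y,\ \frac12y^2)$. This is a holomorphic function of $\mathbf d$ with values in $L^1$. So $D^nJ$ is weakly-$*$ continuous in each direction separately. We may therefore differentiate (26), with $T=\Phi_s$, at $s=0$ by the product rule. The case $n=0$ is (25), and induction gives the rest. □

### 5.2 Shape Hessian

Let $\hat y,\hat p\in H^1_0(\Omega_t)$ solve
$$-\operatorname{div}(A\nabla\hat y+A_{\mathbf V}\nabla y)=f_{\mathbf V},$$
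$$-\operatorname{div}(A^T\nabla\hat p+A_{\mathbf V}^T\nabla p)=j_{1,\mathbf V}+j_{2,\mathbf V}y+j_2\hat y.$$
Their fluxes, initially defined as distributions, are
$$\hat k=-(A\nabla\hat y+A_{\mathbf V}\nabla y)\cdot\mathbf n,\qquad\hat k^*=-(A^T\nabla\hat p+A_{\mathbf V}^T\nabla p)\cdot\mathbf n.$$

**Theorem 5.1** *Let $\mathbf d\in L^\infty$ be real and satisfy (3). Let $\mathbf V\in C_c^\infty$ be such that $(\mathbf V\cdot\nabla)\mathbf d\in L^\infty$. Then, for a.e. $t$, the fluxes $k,k^*,\hat k,\hat k^*$ lie in $L^q(\Gamma_t)$, and $U\mapsto dJ(U)\mathbf V$ is differentiable at $\Omega_t$. For every Lipschitz field $\mathbf W$,*
$$d^2J(\Omega_t)(\mathbf V,\mathbf W)=\int_{\Gamma_t}\Big(\frac{\hat kk^*+k\hat k^*}{A\mathbf n\cdot\mathbf n}-\frac{A_{\mathbf V}\mathbf n\cdot\mathbf n}{(A\mathbf n\cdot\mathbf n)^2}\,kk^*+\operatorname{div}(j_0\mathbf V)\Big)\mathbf W\cdot\mathbf n\,d\sigma,\tag{27}$$
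*and the expression in parentheses lies in $L^q(\Gamma_t)$.*

*Proof* Take $\mathbf b=c\,\mathcal L_{\mathbf V}\mathbf d$ in Theorem 4.1, with $c>0$ small. By (25),
$$c\,dJ(U)\mathbf V=\partial_zJ_z(U)|_{z=0}.$$
Cauchy's formula and assertion 3 show that this functional is differentiable at $\Omega_t$, with density $\partial_zG_z|_{z=0}$. Differentiating the state and adjoint equations at $z=0$ gives $\partial_zk_z=c\hat k$ and $\partial_zk_z^*=c\hat k^*$. Assertion 1 and the product rule give (27). □

**Theorem 5.2** *Let $m\ge0$, and let $\mathbf d\in W^{m,\infty}$ be real and satisfy (3). There is a null set such that, for all $t\in[0,1]$ outside it and all $\mathbf V_1,\dots,\mathbf V_m\in C_c^\infty$, the functional*
$$F(U)=d^mJ(U)(\mathbf V_1,\dots,\mathbf V_m)$$
*is differentiable at $\Omega_t$ with a density in $L^q(\Gamma_t)$. Moreover, $t\mapsto F(\Omega_t)$ belongs to $W^{1,q}(0,1)$. For $m=1$, formula (27) holds outside this null set for all $\mathbf V$ at once.*

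*Proof* First fix the fields. By Lemma 5.1 and polarization, $F$ is a finite linear combination of functionals $\partial_z^nJ(\,\cdot\,;\mathbf d+z\mathbf b)|_{z=0}$ with real $\mathbf b\in L^\infty$. Theorem 4.1 and Cauchy's estimates give, for a.e. $t$, differentiability with a density $G$, and
$$\|G\|_{L^q(\Gamma_t)}\le\mathcal N_F(t),\qquad|F(U)-F(\Omega_t)|\le s\mathcal N_F(t)\quad(U\in\mathcal O(t,s)).\tag{28}$$
Here $\|\mathcal N_F\|_{L^q}$ is bounded by a polynomial in the $C^m$ norms of the fields. For $m=1$, the function $\mathcal N_F$ may also be taken to bound $\hat k$ and $\hat k^*$ in $L^q(\Gamma_t)$. Choosing $U=\Omega_{t\pm s}$ in (28) proves the Sobolev regularity.

It remains to choose one null set for all fields. Only their values near $\overline{\Omega_2}$ matter. There, every smooth field is a series $\sum c_l\mathbf T_l$ with rapidly decreasing coefficients. The $\mathbf T_l$ are trigonometric fields multiplied by a fixed cut-off, and their $C^m$ norms grow polynomially.

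For $\mathbf l\in\mathbb N^m$, let $\mathcal N_{\mathbf l}$ be the majorant for $(\mathbf T_{l_1},\dots,\mathbf T_{l_m})$. If $K$ is large, then
$$\sum_{\mathbf l}(1+|\mathbf l|)^{-K}\mathcal N_{\mathbf l}(t)<\infty$$
for a.e. $t$. Discard the remaining $t$ and the countably many exceptional sets of these tuples. The functional $F$ is multilinear and continuous in the fields. By (28) and dominated convergence, its series can be differentiated term by term. □

*Remark 5.1* For $A=I$ and a smooth domain, the two additional adjoint states of [1] are $\hat\Sigma=\hat y-\mathbf V\cdot\nabla y$ and $\hat P=\hat p-\mathbf V\cdot\nabla p$. For the tracking cost, substituting them turns (27) into [1, Theorem 4.1]. The form (27) avoids traces of second derivatives of $y$ and $p$, which need not exist here.

*Remark 5.2* The order $m+1$ is optimal, and the exceptional set cannot be removed. Let $\phi=|x|-1$, $A=a(|x|)I$, $f=1$ and $J=\int y$. Then $\partial_ry=-r/(d\,a(r))$, so
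$$J(B_R)=\frac{|\mathbb S^{d-1}|}{d^2}\int_0^R\frac{r^{d+1}}{a(r)}\,dr.$$
Let $m\ge1$ and $a\in C^{m-1}$. The derivative of order $m+1$ in the radial direction exists at $B_R$ only if $a^{(m-1)}$ is differentiable at $R$. For $a\in W^{m,\infty}$ this can fail on a dense set of radii. If $a^{(m-1)}$ is only Hölder continuous, even with every exponent below one, it can fail at all radii.

*Remark 5.3* In the same example, the state transported by $x\mapsto(1+s)x$ has the radial derivative $-(1+s)^2r/(d\,a((1+s)r))$. Choose $a$ Lipschitz such that $a'$ belongs to no $H^\beta$, $\beta>0$, on any interval. Then the transported state satisfies no Hölder estimate in $s$ with values in $H^2$, at any ball. The estimate on which [1] relies thus fails along the whole foliation, while Theorem 5.1 applies.

## 6 Conclusions

For real scalar Dirichlet problems with a quadratic cost, the cost has one more derivative than the coefficients and data at almost every domain of a Lipschitz foliation. In particular, Lipschitz data suffice for the boundary expression of the shape Hessian there. The gain comes from the holomorphic dependence of the shape gradient on bounded perturbations of the coefficients. The estimate for real coefficients uses the maximum principle, so the proof does not cover systems or costs that depend on the gradient of the state.

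## References

1. Kasumba, H., Kunisch, K.: On computation of the shape Hessian of the cost functional without shape sensitivity of the state variable. J. Optim. Theory Appl. (2014). doi:10.1007/s10957-013-0520-4
2. Dambrine, M., Lamboley, J.: Stability in shape optimization with second variation. arXiv:1410.2586
3. Simon, J.: Second variations for domain optimization problems. Int. Ser. Numer. Math. **91**, 361–378 (1989)
4. Delfour, M.C., Zolésio, J.-P.: Velocity method and Lagrangian formulation for the computation of the shape Hessian. SIAM J. Control Optim. **29**, 1414–1442 (1991)
5. Lamboley, J., Novruzi, A., Pierre, M.: Estimates of first and second order shape derivatives in nonsmooth multidimensional domains and applications. arXiv:1505.05787
6. Laurain, A.: Distributed and boundary expressions of first and second order shape derivatives in nonsmooth domains. J. Math. Pures Appl. **134**, 328–368 (2020)
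7. Buttazzo, G., Maiale, F.P., Mazzoleni, D., Tortone, G., Velichkov, B.: Regularity of the optimal sets for a class of integral shape functionals. arXiv:2212.09118
8. Ito, K., Kunisch, K., Peichl, G.: Variational approach to shape derivatives. ESAIM Control Optim. Calc. Var. **14**, 517–539 (2008)
9. Caffarelli, L., Fabes, E., Kenig, C.: Completely singular elliptic-harmonic measures. Indiana Univ. Math. J. **30**, 917–924 (1981)
10. Modica, L., Mortola, S.: Construction of a singular elliptic-harmonic measure. Manuscripta Math. **33**, 81–98 (1980/81)
11. Fefferman, R., Kenig, C., Pipher, J.: The theory of weights and the Dirichlet problem for elliptic equations. Ann. Math. **134**, 65–124 (1991)
12. Auscher, P., Axelsson, A., Hofmann, S.: Functional calculus of Dirac operators and complex perturbations of Neumann and Dirichlet problems. J. Funct. Anal. **255**, 374–448 (2008)
13. Hofmann, S., Kenig, C., Mayboroda, S., Pipher, J.: Square function/non-tangential maximal function estimates and the Dirichlet problem for non-symmetric elliptic operators. J. Am. Math. Soc. **28**, 483–529 (2015)
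14. Armstrong, S., Smart, C.: Quantitative stochastic homogenization of convex integral functionals. Ann. Sci. Éc. Norm. Supér. **49**, 423–481 (2016)
15. Armstrong, S., Kuusi, T., Mourrat, J.-C.: Quantitative Stochastic Homogenization and Large-Scale Regularity. Springer, Cham (2019)
16. Fischer, J., Raithel, C.: Liouville principles and a large-scale regularity theory for random elliptic operators on the half-space. SIAM J. Math. Anal. **49**, 82–114 (2017)
17. David, G., Gloria, A., Qi, S., Mayboroda, S.: Periodic homogenization and harmonic measures. arXiv:2504.17396
18. Avellaneda, M., Lin, F.-H.: Compactness methods in the theory of homogenization. Commun. Pure Appl. Math. **40**, 803–847 (1987)
19. Sturm, K.: Minimax Lagrangian approach to the differentiability of nonlinear PDE constrained shape functions without saddle point assumption. SIAM J. Control Optim. **53**, 2017–2039 (2015)
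20. Stein, E.M.: Interpolation of linear operators. Trans. Am. Math. Soc. **83**, 482–492 (1956)
21. Giaquinta, M.: Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems. Princeton University Press, Princeton (1983)
22. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order, 2nd edn. Springer, Berlin (1983)
23. Caffarelli, L., Fabes, E., Mortola, S., Salsa, S.: Boundary behavior of nonnegative solutions of elliptic operators in divergence form. Indiana Univ. Math. J. **30**, 621–640 (1981)
24. Kenig, C., Koch, H., Pipher, J., Toro, T.: A new approach to absolute continuity of elliptic measure, with applications to non-symmetric equations. Adv. Math. **153**, 231–298 (2000)
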